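# EXACT PROJECTION BY SINGLE-EQUATION UPDATES FOR A SPECIAL CLASS OF POLYTOPES, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *A randomized method is given that projects a point exactly onto the polytope $\{y\in R^n:\|Ty\|_1\le1\}$, where $T$ is invertible and $TT^{\top}$ is diagonally dominant. This covers the whole class of d'Alessandro and Dalla Mora. Up to factors polylogarithmic in $n$ and in a given bound on the condition number, the expected number of arithmetic operations is $n^{2.407}$. If $TT^{\top}$ is given with a tree decomposition of width $\tau$, it is $n\tau^3$, besides two matrix-vector products. These bounds do not depend on the point. An application to smoothing is included.*

**Keywords:** Optimization; polytopes; linear complementarity; complexity.

**Résumé.** — *On donne une méthode probabiliste de projection exacte sur $\{y:\|Ty\|_1\le1\}$, où $T$ est inversible et $TT^{\top}$ est à diagonale dominante. À des facteurs près, polylogarithmiques en $n$ et en une borne donnée du conditionnement, le nombre moyen d'opérations est $n^{2,407}$. Il est de $n\tau^3$, outre deux produits matrice-vecteur, si $TT^{\top}$ est donnée avec une décomposition arborescente de largeur $\tau$.*

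**Mots clés :** Optimisation; polytopes; complémentarité linéaire; complexité.

## 1. INTRODUCTION

In [1] d'Alessandro and Dalla Mora consider the class $\mathcal P$ of those polytopes $\{y:\|Ty\|_1\le1\}$ in which every face has a nonzero normal in the cone of its vertices. They show that the projection is reached in at most $n$ steps. Each step computes a normal and examines all the surviving coefficients. Thus order $n^2$ operations may be needed even if the normals cost nothing.

Their method is closely related to the homotopy for the Lasso [2], whose behaviour under diagonal dominance is studied in [3], [4]. Pivoting methods of this kind cost $O(n^3)$ operations (*see* e.g. [5]). Delayed updating of the inverse [6] lowers this to $O(n^{2.529})$, as is done for a related problem in [7], and the structure of [8] would give an exponent just below $2.5$. For the total variation norm $O(n\log n)$ operations suffice [9]. Nearly linear methods are known for related quadratic and convex programs ([10], [11]), but they are approximate, and their cost grows with the accuracy required.

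Here it is shown that the coefficients need not all be examined. Let $\kappa$ be a known bound on the condition number of $TT^\top$, and let $\tilde O$ omit powers of $\log(n\kappa)$. For every polytope of $\mathcal P$ the exact projection is reduced to $\tilde O(n)$ elementary operations, each of which changes one equation of a linear system or reads one number from its solution. This gives an expected cost of $\tilde O(n^{2.407})$ in general, and of $\tilde O(n\tau^3)$ plus two matrix-vector products when a tree decomposition of width $\tau$ is given.

To the author's knowledge neither bound was available for exact projection on this class. The price is randomization and the dependence on $\log\kappa$. The latter is $O(\log n)$ if $TT^\top$ has polynomially bounded integer entries, and also in the application of Section 4. Costs are counted in exact arithmetic operations and comparisons.

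Several ideas are borrowed. Variables are fixed by proximity, as in [12], [13]. Multipliers depend exponentially on violations, as in [14], and a tolerance keeps the iterates sparse, as in [15]. Large changes are detected by sketches over dyadic time windows, as in [11], [16]. The backlog argument in Theorem 5 is of the type used in [17], and inequality (4) is a discrete relative of the $L^1$ estimates of [18].

## 2. PROJECTIONS AND COMPLEMENTARITY

Let $T$ be an invertible $n\times n$ matrix with $n\ge2$, and put $P=\{y:\|Ty\|_1\le1\}$ and $Q=TT^\top$. The vector of ones is denoted by $\mathbf 1$.

For a sign vector $s$, the nonzero normals to the facet $\{y\in P:(s,Ty)=1\}$ are the positive multiples of $T^\top s$. They lie in the cone of the vertices of that facet exactly when $s_i(Qs)_i\ge0$ for all $i$. Letting $s$ vary, one finds that $P\in\mathcal P$ implies
$$r_i:=Q_{ii}-\sum_{k\ne i}|Q_{ik}|\ge0\quad\text{for all } i .$$
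From now on only this *diagonal dominance* is assumed. With $s_{ik}=\operatorname{sign}Q_{ik}$,
$$(\xi,Qw)=\sum_i r_i\xi_iw_i+\sum_{i<k}|Q_{ik}|(\xi_i+s_{ik}\xi_k)(w_i+s_{ik}w_k).\tag{1}$$

Let $x\notin P$ and $a=Tx$. Changing the signs of rows of $T$ affects neither $P$ nor dominance, so assume $a\ge0$. Let $i_0$ be an index maximizing $(Q^{-1}a)_i$, and consider the equations
$$u=\lambda\mathbf 1-v,\qquad z=a-Qu,\qquad(\mathbf 1,z)=1,\qquad v_{i_0}=0.\tag{2}$$
They determine $\lambda$, $u$ and $z$ as affine functions of $v$. On the $m=n-1$ indices other than $i_0$, write this dependence as $z=q+Mv$.

**THEOREM 1:** (i) *$M$ is symmetric, with eigenvalues in $[\lambda_{\min}(Q)/n,\lambda_{\max}(Q)]$.*

(ii) *The projection of $x$ onto $P$ is $x-T^\top u$, where $u$ corresponds to the unique solution $(v^*,z^*)$ of*
$$z=q+Mv,\qquad v\ge0,\qquad z\ge0,\qquad(v,z)=0.\tag{3}$$

(iii) *For every $e\in R^m$, the vector $y=Me$ satisfies*
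$$\|y\|_1\le4\sum_{i:\,e_iy_i>0}|y_i|.\tag{4}$$

*Proof:* (i) $M$ is a principal submatrix of $Q-Q\mathbf 1\mathbf 1^\top Q/(\mathbf 1,Q\mathbf 1)$. Extend $e$ by $e_{i_0}=0$. Then
$$(e,Me)=\min_t\,(e+t\mathbf 1,Q(e+t\mathbf 1)),\qquad \|e\|^2/n\le\min_t\|e+t\mathbf 1\|^2\le\|e\|^2 .$$
This proves (i), and it follows that (3) has exactly one solution.

(ii) By the optimality conditions the projection is $x-T^\top u$ for a vector $u$ with the following properties. The vector $z=a-Qu$ has $\|z\|_1=1$, and $u_i=\lambda\operatorname{sign}z_i$ whenever $z_i\ne0$, where $\lambda=\|u\|_\infty$.

If $z_i<0$, then $u_i=-\lambda$, and dominance gives $(Qu)_i\le0$. This would force $z_i\ge a_i\ge0$. Hence $z\ge0$, and $v=\lambda\mathbf 1-u$ is nonnegative and orthogonal to $z$. It remains to show that $u_{i_0}=\lambda$.

Let $w=Q^{-1}z$. Put $\xi_i=\operatorname{sign}w_i$ where $|w_i|=\|w\|_\infty$, and $\xi_i=0$ elsewhere. Each term of (1) is nonnegative, and it vanishes only if the corresponding term of $(\xi,Q\xi)$ does. Thus $(\xi,z)>0$, so some $i$ has $z_i>0$ and $w_i=\|w\|_\infty$. Therefore the largest component of $Q^{-1}a=w+u$ equals $\|w\|_\infty+\lambda$, which forces $u_{i_0}=\lambda$.

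(iii) Extend $y$ to all $n$ indices as $y=Qw$, where $w=e+t\mathbf 1$ and $(\mathbf 1,y)=0$. Replacing $e$ by $-e$ if necessary, assume $t\ge0$.

Let $\xi_i$ be a subgradient at $w_i$ of the function $\max(|\cdot|-t,0)$. One can take $\xi_i=1$ if $e_i>0$, or if $e_i=0$ and $y_i<0$, and $\xi_i\in\{0,-1\}$ in all other cases. The subdifferential is monotone and odd, so each term of (1) is nonnegative. Hence
$$\sum_i(2\xi_i-1)y_i\ge0 .$$
The $i$th term of this sum is at most $3|y_i|$ if $e_iy_i>0$, and at most $-|y_i|$ otherwise. Since $e_{i_0}=0$, this proves (4). $\triangleleft$

Dividing $Q$ by a positive constant only rescales $u$, $v$ and $\lambda$. Assume therefore that the largest diagonal entry of $Q$ is $1$, so that $1\le\lambda_{\max}(Q)\le2$. Let $K=2^\ell$ be the least power of two with $K\ge\max(n\kappa,2^{10})$. The eigenvalues of $M$ then lie in $[1/K,K]$.

A *system* consists of $z=q+Mv$ together with one equation for each index $i$. This equation is either $v_i=0$, or $z_i+\beta_iv_i=c_i$ with $\beta_i\ge0$. Since $M$ is positive definite, every system has exactly one solution.

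**THEOREM 2:** (i) *Suppose one equation of a system is replaced by $z_i+\beta v_i=c$, with $\beta\ge0$, and the old solution violates the new equation by $h$. Then $z$ moves by at most $4|h|$ in the norm $\|\cdot\|_1$.*

(ii) *For all $e,f\in R^m$, the vector $y=Me$ satisfies*
$$\|y\|_1\le4\sum_{i:\,(e_i-f_i)y_i>0}|y_i|+5K^2\|f\|_\infty .$$

*Proof:* (i) Let $e$ and $y$ be the changes of $v$ and $z$. Every unchanged equation gives $e_ky_k\le0$. Also $|y_i+\beta e_i|=|h|$, so $e_iy_i>0$ implies $|y_i|\le|h|$. Now apply (4).

(ii) The sum in (4) equals $\sum_i\max(y_i\operatorname{sign}e_i,0)$, which is 1-Lipschitz in $y$ for $\|\cdot\|_1$. Apply (4) to $e-f$ and use $\|Mf\|_1\le K^2\|f\|_\infty$. $\triangleleft$

The last tool is a standard way of finding large components. Fix a balanced binary tree of intervals of indices, whose leaves are the single indices. Fix also $R$ independent uniform sign vectors $s^1,\dots,s^R$. For a vector $y$, the *key* of an interval $I$ is $\max_\nu|\sum_{i\in I}s^\nu_iy_i|$.

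**THEOREM 3:** *For a fixed vector $y$, the following holds with probability at least $1-2m2^{-R}$. Let $t>0$, and suppose that after deletion of $k$ components $y$ has $1$-norm at most $Nt$. Then $\{i:|y_i|\ge t\}$ can be found from $O((1+k+N)\ell)$ keys. The value $\|y\|_\infty$ can be found within the bound for $t=\|y\|_\infty$, or from one key if $y=0$.*

*Proof:* Since $\max(|X+y_i|,|X-y_i|)\ge|y_i|$, each signed sum over $I$ has modulus at least $\max_{i\in I}|y_i|$ with probability at least $1/2$. So, with the stated probability, every key dominates all the components in its interval.

Descend from the root, expanding the intervals whose key is at least $t$. There are at most $k+N$ of these at each depth.

To find $\|y\|_\infty$, always expand the pending interval of largest key, and stop when that interval is a leaf. Only intervals with key at least $\|y\|_\infty$ are expanded. A zero key at the root shows that $y=0$. $\triangleleft$

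## 3. FAST PROJECTIONS

Put
$$\varepsilon=\frac1{100\ell},\quad\delta=12\varepsilon^2,\quad L=16\ell,\quad B=K^4,\quad\eta=K^{-10},\quad\rho=K^{-13},\quad b_j=\eta(1+\varepsilon)^j .$$
Note that $\varepsilon\ge1/K$, $4L\le K$ and $4\delta(1+\ell)\le\varepsilon$.

The method maintains a system, whose solution is denoted by $(v,z)$. It proceeds in stages. Each stage has a scale $\theta>0$, and $\theta'$ stands for $(1-\varepsilon^2/L)\theta$.

A *closed* index carries the equation $z_i=0$ or $v_i=0$. An *open* index has an integer level $j_i\ge0$ and a scale $\theta_i\in\{\theta,\theta'\}$, and it carries the equation
$$z_i+v_i/b_{j_i}=-j_i\varepsilon\theta_i .\tag{5}$$
These lines are nearly tangent to one exponential curve. The *deviation* $d_i$ of an open index is defined by
$$g_i=-z_i-(1+j_i\varepsilon)\theta_i=v_i/b_{j_i}-\theta_i,\qquad d_i=\begin{cases}|g_i|&\text{if }j_i\ge1,\\ \max(g_i,0)&\text{if }j_i=0.\end{cases}$$

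Three *elementary operations* are allowed:

- replacing one equation, and possibly marking its index as no longer open;
- reading one $u_i$ or $\lambda$, which gives $v_i$ and, for an open index, $z_i$;
- reading the sum of $s^\nu_iz_i$ over the open indices of one interval of the tree.

Initially all indices are open, at level $0$. A stage has three parts.

**Scan.** Find the set $W$ of open indices with $|z_i|\ge\theta/2$. If $W$ is empty, or if this is the first stage, compute instead $\mu=\max|z_i|$ over the open indices, with $\mu=0$ if there are none. In that case stop if $\mu=0$, and otherwise set $\theta$ and all $\theta_i$ equal to $\mu$ and find $W$ for this scale. Read $v_i$ and $z_i$ for $i\in W$. Open indices outside $W$ are at level $0$, by (7) below. Their equations do not involve $\theta_i$, so they receive $\theta_i=\theta'$ at no cost.

**Treatment.** Take the indices of $W$ in order, and distinguish three cases according to the values read in the scan.

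(a) If $v_i>2B\theta$, the index ceases to be open. Replace its equation by $z_i=-c$, where $c$ is the current value of $-z_i$. Then lower $c$ to $0$ in decrements of $\varepsilon^2\theta$, the last possibly smaller. Meanwhile the index is *in transit*, and afterwards it is closed.

(b) If $z_i>2B\theta$, close the index with the equation $v_i=0$.

(c) Otherwise change $\theta_i$ to $\theta'$ in (5).

Each single replacement is followed by a repair. When $W$ is exhausted, the next stage starts with scale $\theta'$.

**Repair.** The *recorded deviation* of an open index is computed like $d_i$, but from the value of $z_i$ last read in this stage. It is $0$ if $z_i$ has not been read. While the largest recorded deviation exceeds $2\varepsilon\theta$, take the least index attaining it. Raise its level by one if its recorded $g_i$ is positive, and lower it by one otherwise.

The readings are scheduled as follows. Number all replacements of the stage, including the changes of level, by $p=1,2,\dots$ Let $z^p$ be the vector $z$ after replacement $p$, with the components that are not open set to zero, and let $z^0$ refer to the scan. After replacement $p$, for every $h\ge0$ such that $2^h$ divides $p$, find and read all open indices with
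$$|z^p_i-z^{p-2^h}_i|\ge\frac{\delta\theta}{4(h+1)^2}.\tag{6}$$
Any interval of times is a disjoint union of dyadic intervals, at most two of each length, and $\sum_h(h+1)^{-2}<2$. Hence an open $z_i$ is always within $\delta\theta$ of its value at the last reading, or at the scan if there has been none. At the scan the indices outside $W$ have deviation $0$. So recorded and true deviations differ by at most $\delta\theta$.

In the next two theorems all searches are supposed to give correct answers.

Call an open index *regular* if $d_i\le3\varepsilon\theta$. For a regular index,
$$j_i=0\ \Rightarrow\ v_i=-\eta z_i,\qquad\quad j_i\ge1\ \Rightarrow\ v_i\ge b_{j_i}\theta/2\ \text{ and }\ z_i\le-\theta/2 .\tag{7}$$
If moreover $v_i\le5B\theta$, then $2^{j_i\varepsilon}\le(1+\varepsilon)^{j_i}\le10B/\eta\le K^{15}$. Therefore
$$2+j_i\varepsilon\le L\qquad\text{and}\qquad-z_i\le L\theta .\tag{8}$$

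Put $\sigma_i=v^*_i+z^*_i$. Call an index *significant* if it was open at the scan and $\sigma_i>\rho\theta$, and let $k$ be the number of such indices. Call a state *sound* if the following three conditions hold:

- Every open index is regular and has $\sigma_i\le4B\theta$.
- The pair $(v^*,z^*)$ satisfies the equations of the closed indices.
- The index in transit, if any, is significant and has $z^*_i=0$ and $|z_i|\le L\theta$.

**THEOREM 4:** (i) *In a sound state,*
$$\|z-z^*\|_1\le(4Lk+\tfrac14)\theta\le B\theta,\qquad\|v-v^*\|_\infty\le B\theta .$$

(ii) *Suppose that all open indices are at level $0$, no index is in transit, and $(v^*,z^*)$ satisfies the closed equations. Then $\sigma_i\le B\mu$ for all open $i$. If $\mu=0$, then $(v,z)=(v^*,z^*)$.*

*Proof:* Let $e=v-v^*$ and $y=z-z^*=Me$. A closed index has $e_iy_i=0$. For an open index, $v_i$ and $z_i$ are both zero or have opposite signs. So $e_iy_i>0$ is possible in only two cases:

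(A) $z_i<0<v_i<v_i^*$, and then $y_i=z_i$;

(B) $v_i<0<z_i<z_i^*$, and then $e_i=v_i=-\eta z_i$.

Apply Theorem 2 (ii) with $f_i=e_i$ in case (B) and $f_i=0$ otherwise. Only case (A) and the index in transit contribute to the sum.

(i) A significant index contributes at most $L\theta$, by (8) or by the condition on transit. Any other index in case (A) has $v_i<\rho\theta$. By (7) it is at level $0$, so it contributes at most $\rho\theta/\eta=K^{-3}\theta$. Also $\|f\|_\infty\le4\eta B\theta$. Thus
$$\|y\|_1\le(4Lk+4K^{-2}+20K^{-4})\theta\le(4Lk+\tfrac14)\theta\le(K^2+1)\theta .$$
Finally $\|e\|_\infty\le K\|y\|_1\le B\theta$.

(ii) Each index contributes at most $\mu$, and $\|f\|_\infty\le\eta\mu$. Hence $\|y\|_1\le5K\mu$ and $\|e\|_\infty\le5K^2\mu$. Both assertions follow. $\triangleleft$

The point of the next proof is that a change of level removes a deviation of order $\varepsilon\theta$, but disturbs the whole vector $z$ only by order $\varepsilon^2\theta$.

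**THEOREM 5:** *Every state is sound, and every replacement moves $z$ by at most $\delta\theta$ in the norm $\|\cdot\|_1$. The method stops at $(v^*,z^*)$ after $O(n\ell^5)$ replacements. The sum of $k$ over all stages is $O(n\ell^4)$.*

*Proof:* The first two assertions are proved by induction, together with the following one:
$$d_i\le(2\varepsilon+2\delta)\theta\quad\text{at each scan and before each replacement of the treatment.}\tag{9}$$

*Scan.* When $\theta$ is reset to $\mu$, all open indices are at level $0$, by (7). Their deviations for the new scale are zero, and Theorem 4 (ii) gives soundness.

*Treatment.* In a sound state, Theorem 4 gives $v_i,z_i\le5B\theta$ for every open $i$. Hence (8) applies.

In case (a), Theorem 4 applied at the scan gives $v^*_i>B\theta$. So $i$ is significant and $z_i^*=0$. When its turn comes $v_i$ is still positive, and therefore $0<c\le L\theta$. The first replacement does not move $z$. Each decrement moves it by at most $4\varepsilon^2\theta$, by Theorem 2 (i).

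In case (b) one has likewise $z_i^*>B\theta$ and $v_i^*=0$. When the turn of $i$ comes, $0<z_i\le5B\theta$, and so $|v_i|\le5\eta B\theta$. Apply Theorem 2 (ii) to the change $e$ of $v$, with $f_i=e_i$ and all other components of $f$ zero. The movement of $z$ is at most $25K^{-4}\theta\le\delta\theta$.

In case (c), (8) shows that the new equation is violated by at most $\varepsilon^2\theta$. It also shows that, for fixed $z_i$, the number $g_i$ changes by at most $\varepsilon^2\theta$.

In every case, then, $z$ moves by at most $\delta\theta$, and the increases of the deviations add up to at most $2\delta\theta$. So each repair starts with all $d_i\le(2\varepsilon+4\delta)\theta$.

*Repair.* Suppose all open indices are regular. Let $D$ be the largest deviation and let $i$ be the chosen index. Then $d_i\ge D-2\delta\theta$ and $d_i\ge\varepsilon\theta$, and $g_i$ has its recorded sign. Substitution in (5) shows that the new equation is violated by
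$$\frac{\varepsilon(g_i-\varepsilon\theta_i)}{1+\varepsilon}\ \text{ if the level is raised},\qquad\varepsilon|g_i|\ \text{ if it is lowered}.$$
Both numbers lie in $[0,3\varepsilon^2\theta]$, so $z$ moves by at most $\delta\theta$.

The effect on the deviations can be split in two. First, with $z$ fixed, $d_i$ falls by at least $\varepsilon\theta/2$. Then $z$ moves, and the deviations change by at most $\delta\theta$ in total. Consider
$$\Phi=\sum_{i\text{ open}}2^{d_i/(4\delta\theta)} .$$
Since $\varepsilon\ge8\delta$, the first effect lowers $\Phi$ by at least $2^{-3/2}\,2^{D/(4\delta\theta)}$. The second raises it by at most $(2^{1/4}-1)\,2^{D/(4\delta\theta)}$, which is smaller. So $\Phi$ decreases. As it has at most $2^\ell$ terms, throughout the repair
$$D\le(2\varepsilon+4\delta+4\delta\ell)\theta\le3\varepsilon\theta ,$$
and regularity is preserved.

Each change of level lowers $\sum d_i$ by at least $(\varepsilon/2-\delta)\theta\ge\varepsilon\theta/4$, so the repair ends. At its end $d_i\le(2\varepsilon+\delta)\theta\le(2\varepsilon+2\delta)\theta'$. This gives (9), for the next stage as well.

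An index that stays open had $v_i,z_i\le2B\theta$ at the scan. Since one of $v_i^*,z_i^*$ is zero, $\sigma_i\le3B\theta\le4B\theta'$. The induction is complete.

*Counting.* An index of $W$ that is not significant has $|z_i-z_i^*|\ge\theta/3$. By Theorem 4 there are at most $\lfloor12Lk+3/4\rfloor$ of these. Hence $|W|\le13Lk$. In particular $k\ge1$ in every stage that does not stop.

At the scan $\sum d_i\le3\varepsilon\theta|W|$. So if the treatment makes $N$ replacements, the repairs make at most $12|W|+N$. Here $N$ is at most $|W|$, plus $O(L/\varepsilon^2)$ for each index closed by (a).

An index $i$ is significant only in stages with $\sigma_i/(4B)\le\theta<\sigma_i/\rho$. Each stage multiplies $\theta$ by at most $1-\varepsilon^2/L$. The number of such stages is therefore $O(L\varepsilon^{-2}\log(4B/\rho))=O(\ell^4)$.

Thus the sum of $k$ over the stages is $O(n\ell^4)$, and the number of replacements is $O(n\ell^5)$. The method stops, and by Theorem 4 (ii) it stops at $(v^*,z^*)$. $\triangleleft$

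Two known results are needed to carry out the elementary operations. Here $\omega$ and $\omega(\cdot,\cdot,\cdot)$ are the exponents of square and rectangular matrix multiplication.

The first is Theorem 4.2 of [19]. It concerns a matrix of order $n$ that stays nonsingular while its entries are changed. For $0\le\alpha\le\beta\le1$, after $O(n^\omega)$ preparatory operations, one entry can be changed, or one entry of the inverse read, with
$$O\big(n^{\alpha+\beta}+n^{\omega(1,\alpha,\beta)-\alpha}+n^{\omega(1,1,\beta)-\beta}\big)\tag{10}$$
operations. For suitable $\alpha$ and $\beta$ this is $O(n^{1.407})$.

The second is the balancing of tree decompositions [20]. A decomposition of width $\tau$ with $O(n)$ bags can be converted, with $\tilde O(n\tau)$ operations, into a rooted binary one with $O(n)$ bags, depth $O(\log n)$ and width at most $3\tau+2$. The *graph of $Q$* joins distinct indices $i$ and $k$ when $Q_{ik}\ne0$.

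The main result can now be stated.

**THEOREM 6:** *Let $T$ be invertible and $Q=TT^\top$ diagonally dominant, as is the case for every polytope of $\mathcal P$. Let a bound $\kappa$ on the condition number of $Q$ be given. There is a randomized method that always returns the exact projection of $x$ onto $P$, and whose expected number of elementary operations is $\tilde O(n)$. For every $x$, its total expected number of arithmetic operations and comparisons is:*

(i) *$\tilde O(n^{2.407})$;*

(ii) *$\tilde O(n\tau^3)$, besides one product by $T$ and one by $T^\top$, if $Q$ is given together with a tree decomposition of its graph of width $\tau\ge1$ with $O(n)$ bags.*

*Proof:* All searches are made by Theorem 3. Consider first the run in which they all succeed.

In a scan, deleting the significant components leaves the open part of $z$ with $1$-norm at most $(4Lk+1)\theta$. So $W$ costs $O((1+Lk)\ell)$ keys. The same bound, taken at the new scale, covers the computation of $\mu$. Resetting the scale can only increase $k$. By Theorem 5, all scans together use $\tilde O(n)$ keys.

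For (6), keep one further copy of the system for each of the $O(\ell)$ relevant values of $h$. Copy $h$ is brought up to date after the search at each multiple of $2^h$, and at the end of each stage. Thus each copy receives each replacement once. Signed sums of $z^p-z^{p-2^h}$ are obtained by subtraction.

Apart from at most $2^h$ indices that have ceased to be open, this difference has $1$-norm at most $2^h\delta\theta$. Its search costs $O(2^h(h+1)^2\ell)$ keys, and it occurs once in $2^h$ replacements. The total is again $\tilde O(n)$ keys. The recorded deviations of the indices read in the stage are kept in a heap.

The vectors searched in this run do not depend on the random signs, and there are $\tilde O(n)$ of them. With $R=O(\ell)$, the conclusion of Theorem 3 holds for all of them with probability at least $1/2$. In that event the actual run coincides with the one just considered.

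A run is abandoned if it exceeds the bound just obtained, or if its result fails the test (3). It is then repeated with new signs. Hence the answer is always correct, and at most two runs are expected. It remains to implement the elementary operations.

(i) Computing $Q$ and $Q^{-1}a$ is within the stated bound. For each copy and each sign vector, form a square linear system of order $O(n)$. Its unknowns are $u,v,z,\lambda$, the sums over the intervals of the tree, and an unknown $t$ with the equation $t=1$. Its other equations are:

- the equations (2) and those of the indices, with all constants written as coefficients of $t$;
- one equation for each interval, giving its sum as the sum of its two children or, at a leaf, as $s_i^\nu z_i$ if $i$ is open and $0$ otherwise.

The solution is one column of the inverse matrix. A replacement changes $O(1)$ entries. Each intermediate matrix still describes a system, so it is nonsingular. In case (b) it suffices, in the equation of the index, to set the coefficient of $z_i$ to zero. By (10), each elementary operation costs $\tilde O(n^{1.407})$.

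(ii) Balance the decomposition. Elimination along it gives $Q^{-1}a$ in $O(n\tau^3)$ operations.

Differentiation shows that the solution of a system minimizes, over $u$ and $\lambda$,
$$F=\tfrac12(u,Qu)-(a,u)+\lambda+\sum_i\big(\tfrac12\beta_i(\lambda-u_i)^2-c_i(\lambda-u_i)\big).$$
The indices with equation $v_i=0$, including $i_0$, are omitted from the sum and constrained by $u_i=\lambda$. Because $u_{i_0}=\lambda$, the problem is strictly convex.

Call the highest bag containing $i$ the *home* of $i$. Assign each term of $F$ to the lowest home of its variables $u_i$, and assign the term $\lambda$ to the root. For a bag $X$, let $I_X$ be the set of indices with home in the subtree of $X$.

The terms assigned to this subtree include all those that involve a $u_i$ with $i\in I_X$. Their only other variables are $\lambda$ and variables of $X$. Minimizing their sum over the $u_i$ with $i\in I_X$, under the constraints on these indices, therefore gives a quadratic function of $O(\tau)$ variables. The minimizer is affine in the same variables. Store at $X$:

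- this quadratic function;
- the affine expressions of the $u_i$ with home $X$;
- the affine expressions of the $R$ signed sums of $z_i=c_i-\beta_i(\lambda-u_i)$ over the open indices of $I_X$.

These data are obtained from those of the children in $\tilde O(\tau^3)$ operations. A replacement affects only the path from one home to the root. A value $u_i$ is read by minimizing over $\lambda$ at the root and substituting along such a path.

Finally, number the indices in preorder of their homes. An initial segment of this numbering consists of indices with homes on one path from the root, and of sets $I_X$ hanging from that path. The sum over an interval is a difference of two sums over initial segments. So every elementary operation costs $\tilde O(\tau^3)$. $\triangleleft$

### Remarks on the method

Any improvement of (10) carries over to Theorem 6 (i). For instance, the preprint [21] gives $\omega\le9/4$. Cutting rectangular products into square ones and taking $\alpha=4/7$, $\beta=40/49$ then bounds all three exponents in (10) by $68/49$. Granting that result, the cost is $\tilde O(n^{2.388})$.

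If $Q$, before normalization, has integer entries of modulus at most $U$, one may take $\kappa=2n^3U$. To see this, fix $w$ and $i$, and let $E=(w,Qw)^{1/2}$. By (1), $|w_k|\le E$ if $r_k>0$, and $|w_k+s_{kl}w_l|\le E$ on every edge.

On the connected component of $i$ choose signs $t_k$, with $t_i=1$, such that $t_k+s_{kl}t_l=0$ along a spanning tree. Put $t=0$ elsewhere. Then $|t_kw_k-w_i|\le(n-1)E$ on the component. Since $(t,Qt)>0$, the component contains an index with $r_k>0$ or an edge with $t_k=s_{kl}t_l$. Either case gives $|w_i|\le nE$. Hence $\lambda_{\min}(Q)\ge n^{-3}$, while $\lambda_{\max}(Q)\le2U$.

Whether the dependence on $\kappa$ can be removed altogether is left open. The constants and logarithmic factors have not been optimized, and no claim is made about numerical performance.

## 4. OPTIMAL SMOOTHINGS

In [1] a signal $f\in R^n$ is smoothed by projecting it onto a ball of the norm $w_1$, which adds up the distances of the samples from their predecessors. More generally, each sample can be compared with a weighted average of its $p$ predecessors, where $1\le p\le n$. Let
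$$\pi_1\ge\dots\ge\pi_p\ge0,\qquad\sum_l\pi_l\le1,$$
and, with $f(i)=0$ for $i\le0$, define
$$w_\pi(f)=\sum_{i=1}^n\Big|f(i)-\sum_{l=1}^p\pi_lf(i-l)\Big| .$$

**THEOREM 7:** *For all such weights, every signal and every radius $c>0$, the exact projection onto $\{f:w_\pi(f)\le c\}$ can be computed by a randomized method with an expected number of $np^3(\log n)^{O(1)}$ operations.*

*Proof:* By scaling the signal assume $c=1$. Write $w_\pi(f)=\|Tf\|_1$, and put $\pi_l=0$ for $l>p$. For $l\ge1$, monotonicity of the weights gives
$$Q_{i,i+l}=-\pi_l+\sum_{h=1}^{i-1}\pi_h\pi_{h+l}\le0 .$$
The components $1-\sum_{l\le n-i}\pi_l$ of $T^\top\mathbf 1$ are nonnegative and nondecreasing in $i$. Hence $Q\mathbf 1=T(T^\top\mathbf 1)\ge0$, and $Q$ is diagonally dominant.

The matrix $T^{-1}$ is lower triangular Toeplitz. Its entries satisfy $t_0=1$ and $t_h=\sum_{l\le h}\pi_lt_{h-l}$, so they lie in $[0,1]$. Thus $\|T^{-1}\|\le n$ and $\|T\|\le2$, and one may take $\kappa=4n^2$.

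Finally, $Q$ is formed in $O(np^2)$ operations and has bandwidth at most $p$. The windows of $\min(p+1,n)$ consecutive indices form a tree decomposition of its graph, so Theorem 6 (ii) applies. $\triangleleft$

For $p=1$ and $\pi_1=1$ the norm is $w_1$, and the special method of [9] has fewer logarithmic factors. That method relies on the merging of adjacent constant pieces of the signal. Theorem 7 gives a nearly linear bound for every fixed $p$ without using this structure.
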